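# Tight Computational Complexity of Gradient-Based Meta-Learning with Over-Parameterized Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based meta-learning (GBML) with wide deep neural nets (DNNs) is known to converge globally when the representation stays frozen. We ask what it costs to compete with the *best* representation. For every inner loop that acts linearly on the labels, we show that the cost is governed by the approximate polynomial degree of the loop. For $\tau$ gradient steps and problem size $n\ge\tau$, the cost is
$$n^{\Theta(\min\{\tau,\ \sqrt{\tau\log n}\})}.$$
The upper bound holds for every task distribution, and it is attained by regression with one explicit kernel. The lower bound is unconditional for statistical-query algorithms, which include approximate-gradient training of any architecture. It holds for all algorithms under the sparse-parity conjecture. We also prove that exact meta-training is NP-hard with two inner steps, even at unlimited width.

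## 1 Introduction

GBML trains a network so that a few gradient steps on a small support set solve a new task (Finn et al., 2017). In common benchmarks the hidden features barely change during those steps, and adapting only the linear head works about as well (Raghu et al., 2020). The main job of meta-training is then to find a representation on which the inner loop succeeds.

**Motivations.** Wang, Sun and Li (2020) proved that GBML with over-parameterized DNNs converges to zero training loss. They identified its wide limit as regression with a *Meta Neural Kernel*. In that limit the inner loop always uses the kernel of the random network, and only the initial predictor is learned. Their theorem also needs the Meta Neural Kernel to have full rank, which fails when many tasks reuse a small pool of inputs.

Later optimization results do allow the representation to change, for one inner step and Gaussian inputs shared by all tasks (Collins et al., 2022; Yüksel et al., 2024). This leaves a first question: *can an efficient meta-learner match the best representation on an arbitrary task distribution?*

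Wang, Sun and Li assume a short inner loop in their convergence theorem, but run the loop to convergence in their kernel experiments. This raises a second question: *is a short inner loop a convenience of the proof, or does adaptation itself make meta-learning hard?*

**Technical Challenges.** After $\tau$ steps, the prediction is a polynomial of degree $\tau$ in the kernel of the representation. The objective is therefore non-convex even if the kernel can be chosen freely. A useful lower bound must also survive unlimited width, so it cannot rest on the difficulty of fitting a small network. We handle both issues with one duality. Either the inner loop is close to a low-degree polynomial, or some representation makes it compute a long parity of the support set.

**Main Contributions.**

- **Global optimality through a kernel.** We give a closed-form, label-dependent Meta Neural Kernel. Regression with it matches the test loss of the best norm-bounded representation, of any width, in time $n^{O(D+1)}$. Here $D$ is the approximate degree of the inner loop (Theorem 1).
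- **A matching lower bound.** The order of this exponent cannot be improved, even when some representation has zero test loss (Theorem 2). We compute the exponent for gradient descent, gradient flow and ridge regression (Corollary 1). Hardness persists under random support/query splits and i.i.d. sampling (Theorem 3).
- **Limits of global convergence.** With two inner steps, reaching zero training loss is NP-hard at unlimited width. With long inner loops, even a modest improvement over the zero predictor is as hard as learning noisy parities (Theorem 4).

**Related Works.** Appendix A discusses earlier meta-learning theory and credits the tools we borrow.

## 2 Preliminaries

### 2.1 Few-Shot Learning

A task $(x,y,X',Y')$ has $m$ support inputs $X'=(x_i)_{i\le m}$ with labels $Y'=(y_i)_{i\le m}$, and a query $x$ with label $y$. All labels lie in $[-1,1]$. A predictor $F$ sees $\xi=(x,X',Y')$. Under a task distribution $\mathscr P$, its test loss is
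$$\mathcal L(F)=\mathbb E\,(F(\xi)-y)^2 .$$
Unless we say otherwise, $\mathscr P$ is arbitrary.

### 2.2 Gradient-Based Meta-Learning

Let $\Theta$ be a kernel with $\Theta(x,x)\le1$, such as the normalized neural tangent kernel (NTK) of a DNN (Jacot et al., 2018). Let $\mathcal H$ be its Hilbert space.

A *representation* is $\phi=(\phi_1,\dots,\phi_l)\in\mathcal H^l$, where the width $l$ is arbitrary. We write
$$\|\phi\|^2=\sum_a\|\phi_a\|_{\mathcal H}^2,\qquad K(x,\tilde x)=\phi(x)^\top\phi(\tilde x).$$
Supervised learning in a ball of $\mathcal H$ is convex, so any hardness below comes from adaptation.

Start from a predictor $f$, and take $\tau$ gradient steps on a linear head over $\phi$, with the squared loss on the support set. Absorb the step size into $\phi$. Each step multiplies the support residual by $I-K(X',X')$. The meta-output is therefore
$$F_{\phi,f}(\xi)=f(x)+K(x,X')\,p\big(K(X',X')\big)\big(Y'-f(X')\big),\tag{1}$$
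with $p(u)=p_\tau(u):=\sum_{t<\tau}(1-u)^t$.

We allow any *filter* $p:(0,1]\to\mathbb R$. The value $p(0)$ is immaterial, because $K(x,X')$ annihilates the null space of $K(X',X')$.

- The limit of Wang, Sun and Li has the form (1), with $K$ fixed to the NTK and $p(u)=(1-e^{-Tu})/u$.
- Ridge and proximal inner loops have $p(u)=1/(u+\rho)$.
- Exact least squares has $p(u)=1/u$.

One parameter $n\ge m$ measures the size of the problem. We call $\phi$ *stable* if $\|K(X',X')\|_{op}\le1$ almost surely, which is the usual step-size condition. The benchmark is
$$\mathrm{OPT}=\inf\{\mathcal L(F_{\phi,f}):\ \phi\text{ stable},\ \|\phi\|\le n,\ \|f\|_{\mathcal H}\le n\}.$$
A meta-learner may output any predictor, whether or not it has the form (1).

**Definition 1 (Degree of an inner loop).** $\deg_\varepsilon(p)$ is the least $D\ge0$ for which some polynomial $q$ of degree less than $D$ satisfies
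$$\sqrt u\,|p(u)-q(u)|\le\varepsilon\qquad\text{for all }u\in(0,1].$$
The case $D=0$ means $q=0$. If no such $D$ exists, $\deg_\varepsilon(p)=\infty$.

## 3 Global Optimality through a Higher-Order Meta Neural Kernel

For $\xi=(x,X',Y')$ and $\tilde\xi=(\tilde x,\tilde X',\tilde Y')$, define
$$\Phi(\xi,\tilde\xi)=\Theta(x,\tilde x)\cdot\frac{1+m^{-2}\,Y'^\top\Theta(X',\tilde X')\,\tilde Y'}{2-m^{-2}\,\|\Theta(X',\tilde X')\|_F^2}.\tag{2}$$

**Algorithm 1 (Functional gradient descent).** Draw $N$ tasks $(\xi_t,y_t)$ independently from $\mathscr P$. Set $h_1=0$ and $\eta=1/(4\sqrt N)$, and iterate
$$h_{t+1}=h_t-\eta\,\big(h_t(\xi_t)-y_t\big)\,\Phi(\xi_t,\cdot).$$
Output $\bar h=\frac1N\sum_{t\le N}h_t$. This takes $O(N^2m^2)$ arithmetic operations and evaluations of $\Theta$.

**Theorem 1 (Global Optimality and Generalization).** *Let $n\ge6$, let $\sqrt u\,|p(u)|\le n$ on $(0,1]$, and let $D=\deg_{n^{-6}}(p)$. For every task distribution,*
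$$\mathbb E\,\mathcal L(\bar h)\le\mathrm{OPT}+\frac1{2n^2}+\frac{204\,n^4(13n^3)^{2D}}{\sqrt N}.$$
*In particular, excess test loss $n^{-2}$ is reached in time $n^{O(D+1)}$.*

*Proof sketch.* Replace $p$ by its polynomial approximation. Each monomial of (1) is a linear function of a tensor power of the support covariance, and (2) is the kernel of these tensor powers. The full proof is in Appendix B.

**Remarks.** The kernel (2) does not depend on $p$, so one run competes with all inner loops of degree at most $D$. It does depend on the support labels, unlike the kernel of Wang, Sun and Li. For one-hot labels, one can apply the same learned rule to each coordinate. The result is equivariant under relabelling of the classes, a property those authors observed their kernel to lack.

## 4 Hardness of Gradient-Based Meta-Learning

For Theorems 2, 3 and 4(b), the network must be able to tell many inputs apart.

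**Assumption 1.** There are $2n$ inputs whose Gram matrix under $\Theta$ is at least $\gamma I$, where $\gamma>0$ is a constant and $n\ge9/\gamma^2$.

On the unit sphere, the NTK of a fully connected net has the form $\kappa(x^\top\tilde x)$ with $0\le\kappa(0)<\kappa(1)=1$. In dimension at least $2n$, orthonormal inputs give $\gamma=1-\kappa(0)$.

A *statistical-query* (SQ) algorithm makes $Q$ adaptive requests for expectations of $[-1,1]$-valued functions of a task (Kearns, 1998). Each answer may carry an arbitrary error of at most $\zeta$. Training any architecture with clipped gradients known to accuracy $\zeta$ is such an algorithm, with $Q$ equal to the number of steps times the number of parameters. This includes MAML with all layers adapted.

Write $\chi_I(z)=\prod_{i\in I}z_i$. In the *noisy parity* problem, one sees uniform $z\in\{\pm1\}^{n-1}$ together with $\chi_I(z)$ flipped independently with probability $\varrho$, and must recover $I$. The *sparse-parity conjecture*, in the form we use, says that this takes time $n^{\Omega(k)}$ when $|I|=k\le n^{2/3}$ and $\varrho=1/50$. See Valiant (2015) for algorithms.

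### 4.1 Lower Bound

The key fact is that an inner loop of high degree can carry a signal along a long chain of support samples.

**Lemma 1 (Inner Loops Compute Parities).** *Let $1\le k<\deg_\varepsilon(p)$. There are reals $a_0,\dots,a_k$, $b_1,\dots,b_k$ and $\mu$, with $|\mu|>\varepsilon$, that have the following property. For $z\in\{\pm1\}^k$, let $Z_z$ be the matrix with rows*
$$a_0e_0\qquad\text{and}\qquad z_jb_je_{j-1}+a_je_j\quad(1\le j\le k).$$
*Then $\|Z_z\|_{op}\le1$ and*
$$e_k^\top Z_z^\top\,p(Z_zZ_z^\top)\,e_0=\mu\,z_1\cdots z_k .$$

**Theorem 2 (Lower Bound).** *Let $1\le k\le n-1$ and $k<\deg_{n^{-3/4}}(p)$. There are task distributions $\mathscr P_I$, indexed by the $k$-subsets $I\subseteq[n-1]$, with query labels $\pm1$ and $\mathrm{OPT}=0$, such that:*

*(a) Any SQ algorithm that reaches test loss $0.9$ with probability $1/2$ on every $\mathscr P_I$ has*
$$Q/\zeta^2\ge\tfrac12\tbinom{n-1}{k}-400 .$$

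*(b) If query labels are flipped with probability $1/50$, then $\mathrm{OPT}\le0.08$. Suppose an algorithm reaches test loss $0.9$ on these noisy tasks with probability $1/2$, with training and prediction time at most $\mathsf T$. Then noisy parity with $|I|=k$ is solved with probability $1/3$ in time $\mathsf T\cdot\mathrm{poly}(n)$.*

*Proof sketch.* Each bit $z_i$ decides which of two inputs appears in the support set. The hidden representation gives the inputs indexed by $I$ the rows of $Z_z$ as features, and gives the others zero features. The full proof is in Appendix C.

### 4.2 The Exponent of Common Inner Loops

Theorems 1 and 2 involve the same quantity: the degree in Theorem 1 at size $n$ equals the degree in Theorem 2 at size $n^8$. For standard inner loops, the two degrees have the same order.

**Corollary 1 (Tight Complexity).** *For large $n$, both $\deg_{n^{-6}}(p)$ and $\deg_{n^{-3/4}}(p)$ have the order $D$ below.*

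| Inner loop | Range | $D$ |
|---|---|---|
| $\tau$ gradient steps | $2\le\tau\le n$ | $\min\{\tau,\sqrt{\tau\log n}\}$ |
| Gradient flow for time $T$ | $\log n\le T\le n$ | $\sqrt{T\log n}$ |
| Ridge with penalty $\rho$ | $1/n\le\rho\le1$ | $\rho^{-1/2}\log n$ |

*In each case, time $n^{O(D)}$ suffices to match $\mathrm{OPT}$ within $n^{-2}$. Matching it within $0.8$ requires $Q/\zeta^2\ge n^{\Omega(D)}$ for SQ algorithms, and time $n^{\Omega(D)}$ for all algorithms under the sparse-parity conjecture.*

*For exact least squares the degree is infinite, and SQ algorithms need $Q/\zeta^2\ge2^{\Omega(n)}$.*

**Remarks.** Under the conjecture, meta-learning for gradient descent takes polynomial time exactly when $\tau=O(1)$. The proof is in Appendix D.

### 4.3 Standard Sampling Models

In Theorem 2, the query and the support samples have different distributions. Hardness does not depend on this.

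**Theorem 3.** *Let $n$ be large. In each case below there is a family $\{\mathscr P_I\}_{I\in\mathcal I}$ whose labels are exact linear functions of a shared representation. There is also $v$ of order $1/n$ such that $\mathrm{OPT}\le v/9$, while any SQ algorithm reaching test loss $0.9v$ with probability $1/2$ on every member has $Q/\zeta^2\ge|\mathcal I|/2-400$.*

*(a) **Random splits.** The query is a uniform member of the task's $n+1$ samples, and the rest form the support set. The inner loop takes $\tau\ge8(k+1)^2\log(k+2)$ gradient steps, where $1\le k\le n-1$. Here $|\mathcal I|=\binom{n-1}k$ and $v=\mathbb E\,y^2$.*

*(b) **I.i.d. samples.** The support samples and the query are i.i.d. from a task-specific distribution. The inner loop is exact least squares, or takes $\tau\ge n^3$ gradient steps. Here $|\mathcal I|=2^{\lfloor\sqrt n\rfloor}-1$.*

**Remarks.** For $\tau\le n$, part (a) gives an exponent of order $\sqrt{\tau/\log\tau}$, which is within logarithmic factors of Theorem 1. In all our hard instances the inputs depend on the task, as they do in few-shot classification. There is thus no conflict with positive results for a shared input distribution. The proof is in Appendix E.

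### 4.4 Limits of Global Convergence

We now turn to the training loss, which is the average squared error on a given list of tasks.

**Theorem 4.** *(a) Let $\tau=2$. Given tasks with at most three support samples each, it is NP-hard to distinguish these two cases:*

- *Some stable representation with nonnegative features has zero training loss with $f=0$.*
- *No pair $(\phi,f)$, of any width or norm, has zero training loss.*

*(b) Let $p=p_\tau$. Draw $Cn^2\log(2\tau)$ tasks from a noisy distribution of Theorem 2(b), where $C$ is a large constant. With probability $0.9$, the optimal training loss is at most $0.1$, and every pair $(\phi,f)$ with training loss at most $0.8$ reveals $I$ to a randomized polynomial-time algorithm. This holds at any width and norm.*

**Remarks.** The tasks in (a) are closed under negating all labels. For such tasks and $\tau=1$, the choice $f=0$ is optimal and (1) is linear in $K$, so training is a semidefinite program. Two steps are therefore the threshold. The proof is in Appendix F.

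## 5 Conclusion

Width makes supervised fitting easy, but it does not remove the non-convexity created by adaptation. The cost of competing with the best representation is $n$ raised to the approximate degree of the inner loop, and a single kernel attains it.

Our results concern the squared loss and a benchmark whose features stay fixed during adaptation. The lower bounds for general algorithms are conditional, while the SQ bounds are not. The exact exponent under i.i.d. sampling remains open.

## A Related Works

### A.1 Related Works on Meta-Learning Theory

Wang, Sun and Li (2020), Wang et al. (2022) and Zhou et al. (2021) study GBML through the NTK. Collins et al. (2022) and Yüksel et al. (2024) prove representation learning for two-layer linear networks. Collins et al. (2023) treat multi-task training of two-layer ReLU networks on Gaussian inputs.

Maurer et al. (2016) and Du et al. (2021) give statistical guarantees that assume a non-convex training problem has been solved. Denevi et al. (2018) and Bullins et al. (2019) give efficient convex methods whose guarantees include a within-task estimation term, which is small only for large $m$. Theorem 1 competes with the exact post-adaptation loss at every $m$.

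### A.2 Related Works on the Proof Techniques

Improper learning through polynomial approximation and the kernel $1/(2-\langle\cdot,\cdot\rangle)$ is due to Shalev-Shwartz et al. (2011). Kernels on pairs of a query and a sample appear in Blanchard et al. (2011).

Lemma 1 adapts an idea of Montanaro and Shao (2024). They turn approximate degree into a tridiagonal matrix that encodes parity, in order to prove quantum query lower bounds. We need a weighted and factorized version, so that the matrix is the Gram matrix of a support set. Letting the presence of vectors encode input bits is the idea behind span programs (Karchmer and Wigderson, 1993).

The SQ argument for parities is from Kearns (1998) and Blum et al. (1994). The approximation of monomials in Appendix D is classical; see Sachdeva and Vishnoi (2014).

## B Proof of Theorem 1

**Step I: the feature map.** Let $\psi(x)=\Theta(x,\cdot)$, and set
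$$\Sigma=\frac1m\sum_i\psi(x_i)\otimes\psi(x_i),\qquad b=\frac1m\sum_iy_i\psi(x_i).$$
Both have Hilbert norm at most $1$. Moreover,
$$\langle\Sigma,\tilde\Sigma\rangle=m^{-2}\|\Theta(X',\tilde X')\|_F^2,\qquad\langle b,\tilde b\rangle=m^{-2}Y'^\top\Theta(X',\tilde X')\tilde Y'.$$
Summing a geometric series shows that $\Phi$ is the kernel of the feature map
$$\Psi(\xi)=\bigoplus_{j\ge0}2^{-(j+1)/2}\Big(\psi(x)\otimes\Sigma^{\otimes j},\ \ \psi(x)\otimes\Sigma^{\otimes j}\otimes b\Big).$$
In particular $\Phi(\xi,\xi)\le2$.

**Step II: polynomial approximation.** Fix an admissible pair $(\phi,f)$ and put $F=F_{\phi,f}$. The zero predictor is admissible, so we may assume $\mathcal L(F)\le1$.

Let $q(u)=\sum_{j<D}c_ju^j$ be as in Definition 1, and let $h$ be (1) with $q$ in place of $p$. Let $Z$ have rows $\phi(x_i)^\top$. Then
$$F(\xi)-h(\xi)=\phi(x)^\top Z^\top\,(p-q)(ZZ^\top)\,\big(Y'-f(X')\big).$$
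By stability and the singular value decomposition, $\|Z^\top(p-q)(ZZ^\top)\|_{op}\le n^{-6}$. Also $\|\phi(x)\|_2\le n$ and $\|Y'-f(X')\|_2\le\sqrt n\,(1+n)$. Hence $|F-h|\le\delta:=2n^{-7/2}$ almost surely, and
$$\mathcal L(h)\le\mathcal L(F)+3\delta\le\mathcal L(F)+\frac1{2n^2}.\tag{3}$$

The polynomial $s\,q(s^2)$ has degree less than $2D$ and is bounded by $n+1$ on $[-1,1]$. Its Chebyshev coefficients are therefore at most $2(n+1)$ in absolute value. By the three-term recurrence, the monomial coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. Thus
$$\sum_j|c_j|\le(n+1)\,9^D.$$

**Step III: the norm of $h$.** Put $A=\sum_a\phi_a\otimes\phi_a$. Then $\|A\|\le n^2$ and $K(x,\tilde x)=\langle A,\psi(x)\otimes\psi(\tilde x)\rangle$. Expanding the matrix products gives
$$K(x,X')K(X',X')^jY'=m^{j+1}\big\langle A^{\otimes(j+1)},\ \psi(x)\otimes\Sigma^{\otimes j}\otimes b\big\rangle,$$
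$$K(x,X')K(X',X')^jf(X')=m^{j+1}\big\langle A^{\otimes(j+1)}\otimes f,\ \psi(x)\otimes\Sigma^{\otimes(j+1)}\big\rangle.$$
Also $f(x)=\langle f,\psi(x)\rangle$. So $h$ is linear in $\Psi$, and its norm in the Hilbert space of $\Phi$ satisfies
$$\|h\|\le\sqrt2\,n+(1+\sqrt2\,n)\sum_{j<D}|c_j|\,(\sqrt2\,n^3)^{j+1}\le5n^2(13n^3)^D.\tag{4}$$

**Step IV: online-to-batch conversion.** Put $r_t=h_t(\xi_t)-y_t$ and $r_t^*=h(\xi_t)-y_t$. Then
$$\begin{aligned}\|h_{t+1}-h\|^2&\le\|h_t-h\|^2-2\eta\,r_t(r_t-r_t^*)+2\eta^2r_t^2\\&\le\|h_t-h\|^2-\eta(1-2\eta)\,r_t^2+\eta\,(r_t^*)^2.\end{aligned}$$
Sum over $t$ and take expectations. The iterate $h_t$ is independent of task $t$, the loss $\mathcal L$ is convex, and $(1-2\eta)^{-1}\le1+4\eta\le2$. Therefore
$$\mathbb E\,\mathcal L(\bar h)\le\mathcal L(h)+\frac{\mathcal L(h)+8\|h\|^2}{\sqrt N}.$$
Insert (3) and (4), and take the infimum over $(\phi,f)$. ∎

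## C Proof of Theorem 2

### C.1 Proof of Lemma 1

**Step I: a finite obstruction.** Identify polynomials of degree less than $k$ with $\mathbb R^k$. For $u\in(0,1]$, let
$$C_u=\{q:\sqrt u\,|p(u)-q(u)|\le\varepsilon\}.$$
These closed convex sets have empty intersection, because $k<\deg_\varepsilon(p)$. By interpolation, any $k$ distinct ones have a nonempty compact intersection. Compactness and Helly's theorem then give distinct $u_0,\dots,u_k$ with $\bigcap_jC_{u_j}=\emptyset$.

Let $\omega_j=\prod_{i\ne j}(u_j-u_i)^{-1}$. A vector $(v_j)$ lists the values at the $u_j$ of a polynomial of degree less than $k$ if and only if $\sum_j\omega_jv_j=0$. Define
$$W=\sum_j\frac{|\omega_j|}{\sqrt{u_j}},\qquad\mu=\frac1W\sum_j\omega_j\,p(u_j).$$
The values $v_j=p(u_j)-\mu\,\mathrm{sign}(\omega_j)/\sqrt{u_j}$ satisfy this condition. Their weighted error is exactly $|\mu|$ at every $u_j$. Hence $|\mu|>\varepsilon$.

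**Step II: a tridiagonal matrix.** Let $\nu$ be the probability measure with mass $|\omega_j|/(W\sqrt{u_j})$ at $u_j$. Orthonormalize $1,u,\dots,u^k$ in $L^2(\nu)$ to obtain a basis $\pi_0=1,\pi_1,\dots,\pi_k$. In this basis, multiplication by $u$ is a symmetric tridiagonal matrix $J$ with eigenvalues $u_0,\dots,u_k$.

Define $g(u_j)=\mathrm{sign}(\omega_j)\sqrt{u_j}$. For every function $v$,
$$\langle g,v\rangle_\nu=\frac1W\sum_j\omega_j\,v(u_j).$$
So $g$ is orthogonal to all polynomials of degree less than $k$. After choosing the sign of $\pi_k$, we have $g=c\,\pi_k$ with $c>0$.

**Step III: factorization.** The matrix $J$ is positive definite and tridiagonal, so its Cholesky factor $Z$ is lower bidiagonal. Let $a_j>0$ be its diagonal entries and $b_j$ its subdiagonal entries. Then $J=ZZ^\top$, $\|Z\|_{op}\le1$ and $Ze_k=a_ke_k$. Since $g^2/u=1$ on the support of $\nu$,
$$a_k^{-2}=\|Z^{-1}e_k\|_2^2=(J^{-1})_{kk}=\int\frac{\pi_k^2}{u}\,d\nu=c^{-2}.$$
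Thus $a_k=c$, and
$$e_k^\top Z^\top p(J)\,e_0=c\,\langle\pi_k,p\rangle_\nu=\langle g,p\rangle_\nu=\mu.$$

Finally, $Z_z=S_zZS_z$, where $S_z=\mathrm{diag}(1,\,z_1,\,z_1z_2,\,\dots,\,z_1\cdots z_k)$. This conjugation preserves the operator norm and multiplies the last display by $z_1\cdots z_k$. ∎

### C.2 Helper Lemma

Write $\hat g(I)=\mathbb E[g(z)\chi_I(z)]$. We use the Goldreich–Levin algorithm in the following form (Kushilevitz and Mansour, 1993). Given query access to $g:\{\pm1\}^d\to[-1,1]$, it runs in time $\mathrm{poly}(d)$ and, with probability $0.99$, outputs a list of constant size containing every $I$ with $\hat g(I)\ge0.05$.

**Lemma 2.** *Suppose a task from $\mathscr P_I$, for $I\in\mathcal I$, is produced from a uniform $z$ and the bit $\beta=\chi_I(z)$ by a random procedure that does not depend on $I$. Suppose every predictor $F$ determines a function $g_F$ with values in $[-1,1]$, independent of $I$, such that*
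$$\mathcal L(F)\ge v\,\big(1-2\,\mathbb E[g_F(z)\beta]\big).\tag{5}$$
*Then any SQ algorithm reaching loss $0.9v$ with probability $1/2$ on every $\mathscr P_I$ has $Q/\zeta^2\ge|\mathcal I|/2-400$.*

*Proof.* Conditionally on $(z,\beta)$, a query has mean $g_0(z)+\beta g_1(z)$, where $|g_1|\le1$. Let the oracle answer $\mathbb E\,g_0$ whenever this answer is valid. It is valid unless $|\hat g_1(I)|>\zeta$. By Parseval's identity, this happens for at most $\zeta^{-2}$ sets $I$.

Fix the algorithm's coins and run it with the answers $\mathbb E\,g_0$. For all but $Q/\zeta^2$ sets $I$, this is a valid run, with one common output $F$. By (5), success requires $\hat g_F(I)\ge0.05$, which holds for at most $400$ sets. Averaging over the coins gives $|\mathcal I|/2\le Q/\zeta^2+400$. ∎

### C.3 The Hard Tasks

Name the inputs of Assumption 1 as $x_0$, $x_*$ and $x_{i,\pm1}$ for $i\in[n-1]$. Given $(z,\beta)$, the task is as follows.

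- The support set contains $x_0$ with label $1$, and each $x_{i,z_i}$ with label $0$.
- The query is $x_*$, with label $\beta$.

Let $I=\{i_1<\dots<i_k\}$, and apply Lemma 1 with $\varepsilon=n^{-3/4}$. Set $f=0$ and
$$\phi(x_0)=a_0e_0,\qquad\phi(x_{i_j,t})=t\,b_je_{j-1}+a_je_j,\qquad\phi(x_*)=e_k/\mu.$$
All other inputs in the pool get zero features.

The nonzero support features are the rows of $Z_{(z_{i_1},\dots,z_{i_k})}$. So $\phi$ is stable, and $F_{\phi,0}(\xi)=\chi_I(z)$. Each of these rows has norm at most $1$, so the squared feature norms over the pool sum to at most $2n+n^{3/2}$. Minimum-norm interpolation in $\mathcal H$ gives
$$\|\phi\|^2\le3n^{3/2}/\gamma\le n^2.$$
Thus $\mathrm{OPT}=0$. With label noise $1/50$, the same predictor has loss $0.08$.

For a predictor $F$, let $g_F(z)$ be its prediction clipped to $[-1,1]$. Then
$$(F-\beta)^2\ge(g_F-\beta)^2\ge1-2g_F\beta.$$
This is (5) with $v=1$, so Lemma 2 proves (a).

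For (b), convert each noisy parity sample $(z,\beta)$ into a task. Test loss $0.9$ gives $\mathbb E[g_F\beta]\ge0.05$, and hence $\hat g_F(I)\ge0.05$. Run the Goldreich–Levin algorithm on $g_F$, and test the candidates on fresh samples. ∎

## D Proof of Corollary 1

Substitute $u=\sin^2(\theta/2)$. Polynomials of degree $j$ in $u$ are exactly the even trigonometric polynomials of degree $j$ in $\theta$. Upper bounds on the degree therefore follow by truncating the Fourier series of $p$.

For lower bounds, suppose $\deg_\varepsilon(p)=D$. Since $u\le\sqrt u$, the function $1-up(u)$ is uniformly within $\varepsilon$ of a polynomial of degree at most $D$. Consequently,
$$\text{the Fourier coefficient of }1-up(u)\text{ at frequency }D+1\text{ is at most }\varepsilon.\tag{6}$$

**Gradient steps.** We have $1-up_\tau(u)=(1-u)^\tau$, and
$$(1-u)^t=\sum_{|j|\le t}4^{-t}\binom{2t}{t+j}e^{ij\theta}.$$
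By Hoeffding's inequality, dropping the frequencies $|j|\ge D$ changes $p_\tau$ by at most $2\tau e^{-D^2/\tau}$. Also, $p_\tau$ is a polynomial of degree $\tau-1$. Together these give the upper bound.

For $j\le\tau/2$,
$$4^{-\tau}\binom{2\tau}{\tau+j}\ge\frac{(1-j/\tau)^j}{2\sqrt\tau}\ge\frac{e^{-2j^2/\tau}}{2\sqrt\tau}.\tag{7}$$
With $\tau\le n$ and $\varepsilon=n^{-3/4}$, statements (6) and (7) give
$$D+1\ge\min\Big\{\tau/2,\ \sqrt{(\tau/2)\log(n^{1/4}/2)}\Big\}.$$
For bounded $\tau$ and large $n$, the degree is exactly $\tau$.

**Gradient flow.** Let $t$ be Poisson with mean $T$. Then $e^{-Tu}=\mathbb E(1-u)^t$ and $p=\mathbb E\,p_t$. For any constant $C$, the truncation error is at most
$$2CTe^{-D^2/(CT)}+2\,\mathbb E\big[t\,\mathbf 1\{t>CT\}\big].$$
For large $C$ the second term is at most $n^{-7}$, because $\log n\le T\le n$. This gives the upper bound.

With probability at least $1/2$ we have $T/2\le t\le2T$. By (7), the coefficient at a frequency $j\le T/4$ is then at least $e^{-4j^2/T}/(4\sqrt{2T})$. Now apply (6).

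**Ridge.** The Poisson kernel formula gives
$$1-up(u)=\rho\,p(u)=\sqrt{\frac\rho{1+\rho}}\ \sum_{j\in\mathbb Z}e^{-2|j|\operatorname{arsinh}\sqrt\rho}\,e^{ij\theta}.$$
The truncation error of $p$ is $O(\rho^{-1}e^{-D\sqrt\rho})$. The coefficient at frequency $j\ge0$ is at least $(2n)^{-1/2}e^{-2j\sqrt\rho}$. Again apply (6).

**Consequences.** In all three cases, $\sqrt u\,p(u)\le\sqrt n$, and the degrees lie between $2$ and $O(\sqrt n\log n)$. Apply Theorem 1, and apply Theorem 2 with $k=\deg_{n^{-3/4}}(p)-1$. In this range, $\binom{n-1}k=n^{\Omega(k)}$.

For $p(u)=1/u$, the function $\sqrt u\,p(u)$ is unbounded, so the degree is infinite. Take $k=\lfloor n/2\rfloor$ in Theorem 2. ∎

## E Proof of Theorem 3

Use the pool of Appendix C.3, and call $x_0$ and $x_*$ the *ends*. Given $(z,\beta)$, draw a uniform sign $s$. The task's labelled points are
$$(x_0,\ s),\qquad(x_*,\ s\beta),\qquad(x_{i,z_i},\ 0)\ \text{ for each bit }i.$$
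For $I=\{i_1<\dots<i_k\}$, define
$$\phi(x_0)=\tfrac12e_0,\qquad\phi(x_*)=\tfrac12e_k,\qquad\phi(x_{i_j,t})=\tfrac12(e_j-t\,e_{j-1}),$$
with zero features elsewhere, and let $f=0$. By Assumption 1, $\|\phi\|^2\le n/\gamma\le n^2$. The head $w^*_j=2s\,z_{i_1}\cdots z_{i_j}$, for $0\le j\le k$, fits every label.

The $k+2$ points with nonzero features form a chain. Let $H=\sum\phi\phi^\top$, summed over at least $k+1$ of these points.

- Since $(a-b)^2\le2a^2+2b^2$, we have $H\preceq I$.
- Every coordinate is joined to a present end by present points. So for any vector $w$, each $|w_j|$ is at most a sum of $k+1$ or fewer terms $2|\phi^\top w|$. This gives $w_j^2\le4(k+1)\,w^\top Hw$, and hence $H\succeq I/(4(k+1)^2)$.

Gradient descent from zero satisfies $w_\tau-w^*=-(I-H)^\tau w^*$. Since $\|w^*\|_2^2=4(k+1)$ and $\|\phi(x)\|_2^2\le1/2$, the squared error at any of the task's points is at most
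$$2(k+1)\exp\Big(-\frac{\tau}{2(k+1)^2}\Big).\tag{8}$$

**Part (a).** Here $v=\mathbb E\,y^2=2/(n+1)$. The support set misses at most one point of the chain, and queries outside the chain are predicted exactly. By (8),
$$\mathrm{OPT}\le v\,(k+1)(k+2)\,(k+2)^{-4}\le v/9.$$

**Part (b).** Use only $d=\lfloor\sqrt n\rfloor$ bits, and let $I$ range over the nonempty subsets of $[d]$. Give each end probability $5/n$, and spread the rest evenly over the $d$ bit points. Draw $m=n$ support samples. Put
$$\alpha=(1-5/n)^n\le e^{-5},\qquad v=10\alpha/n.$$
Scale $\phi$ by $n^{-1/2}$ and $w^*$ by $n^{1/2}$. Then every support set is stable, and the squared error never exceeds $2(k+1)$. There are three cases.

- Some bit point is missing from the support set. This has probability $e^{-\Omega(\sqrt n)}$.
- All bit points and at least one end are present. Then least squares is exact. For gradient descent, (8) holds with $\tau/n$ in place of $\tau$, so the error is $e^{-\Omega(n)}$.
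- Both ends are missing. This has probability at most $\alpha^2$. The prediction is then zero, with conditional loss $10/n$.

Thus $\mathrm{OPT}\le\alpha v+e^{-\Omega(\sqrt n)}\le v/9$.

**Hardness in both parts.** Consider the event that the query is $x_*$ and that $x_*$ is absent from the support set. It has probability $v/2$ and is independent of $(z,s)$. On this event, the law of $\xi$ depends only on $(z,s)$, and the label is $s\beta$.

Let $\bar F$ be $F$ clipped to $[-1,1]$, and let $g_1(z)$ be the conditional mean of $s\bar F(\xi)$ given $z$ and this event. The conditional loss is at least $1-2\,\mathbb E[g_1\beta]$.

The same argument applies to $x_0$, with the uniform sign $s\beta$ in place of $s$, and gives a function $g_2$. So (5) holds with $g_F=(g_1+g_2)/2$, and Lemma 2 finishes the proof. ∎

## F Proof of Theorem 4

**Part (a).** We reduce from positive one-in-three SAT, which is NP-complete (Schaefer, 1978). The input is a list of triples among $r$ Boolean variables. The question is whether some assignment makes exactly one variable true in every triple.

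Take inputs $0,1,\dots,r$, and let $t=1/(2r)$. Include each task below, together with the task obtained by negating all its labels. The last column is (1) with $f=0$ and $p(u)=2-u$, simplified using the constraints forced by the earlier rows.

| Support inputs | Support labels | Query | Target | Prediction |
|---|---|---|---|---|
| $(i,i)$, for $i\ge0$ | $(1,1)$ | $i$ | $1$ | $4K_{ii}(1-K_{ii})$ |
| $j$, for $j\ge1$ | $1$ | each $j'\notin\{0,j\}$ | $0$ | $\frac32K_{jj'}$ |
| $(0,j)$, for $j\ge1$ | $(1,t)$ | $0$ | $\frac34$ | $\frac34+K_{0j}(t-K_{0j})$ |
| each triple $(j_1,j_2,j_3)$ | $(1,1,1)$ | $0$ | $\frac32t$ | $\frac32(K_{0j_1}+K_{0j_2}+K_{0j_3})$ |

The prediction (1) is affine in $Y'$, and its linear part is $F_{\phi,0}$. If $(\phi,f)$ fits a task and its negation, then so does $(\phi,0)$. Zero training loss therefore forces, row by row:

1. $K_{ii}=1/2$ for all $i$;
2. $K_{jj'}=0$ for distinct $j,j'\ge1$;
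3. $K_{0j}\in\{0,t\}$ for all $j\ge1$;
4. exactly one value $K_{0j}=t$ in each triple.

This is a satisfying assignment.

Conversely, let $B$ be the set of true variables in a satisfying assignment. Set
$$\phi(j)=\frac{e_j}{\sqrt2}\quad(j\ge1),\qquad\phi(0)=\sqrt{\tfrac12-2|B|t^2}\ e_0+\sqrt2\,t\sum_{j\in B}e_j .$$
These features are nonnegative, so a single ReLU layer computes them from one-hot inputs. They fit every task, and every support Gram matrix has norm at most $1$.

**Part (b).** The representation of Appendix C.3 has training loss equal to four times the fraction of flipped labels. This is at most $0.1$ with probability $0.95$.

On the pool, (1) is a polynomial of degree at most $\tau+1$ in the $O(n^2)$ values of $K$ and $f$, whatever the width. A class whose members are polynomials of degree $\Delta$ in $P$ real parameters has pseudo-dimension $O(P\log(2\Delta))$ (Goldberg and Jerrum, 1995). For a bounded class, a number of samples proportional to the pseudo-dimension gives uniform convergence to any fixed accuracy (Anthony and Bartlett, 1999). So with probability $0.95$, the empirical and true means of $g_F\beta$ differ by at most $0.05$, simultaneously for all $F=F_{\phi,f}$.

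Training loss at most $0.8$ makes the empirical mean at least $0.1$. Hence $\hat g_F(I)\ge0.05$, and $I$ is recovered as in Appendix C.3. ∎
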